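\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\rt}{\tilde r_{\rm g}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\ceq}{c_{\rm eq}}
\newcommand{\js}{\langle s\rangle}

\title{\bf Limits of Linear Time-Invariant Neuron Growth Control:\\
The Cost of Growth Cone Model Errors in Long Axons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the closed-loop gain that a linear time-invariant controller needs to regulate an axon of large length $L$ when the growth cone dynamics are uncertain. The plants are linearized PDE-ODE models that differ only in the cone equation and satisfy a nondegeneracy condition. All closed-loop modes must lie in $\re s\le\sigma$, with $-g<\sigma<s_*$, where $g$ is the degradation rate and $s_*$ is the limiting real part of the rightmost open-loop mode of two given models. One model requires gain $e^{O(L)}$. For both models the least gain is
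\[
\exp\Big((1+o(1))\,\frac{(s_*-\sigma)L^2}{2\pi D\ln L}\Big),
\]
where $D$ is the diffusivity. If an intermediate model is added, the logarithm of the least gain has order $L^2$. As a consequence, when the steady concentration increases toward the cone, the 2021 backstepping law of Demir, Koga and Krstic fails to exponentially stabilize the nonlinear axon model for all sufficiently large $L$, whichever admissible control parameters are chosen.
\end{abstract}

\section{Introduction}

Recovery from a nerve injury requires axons to regrow over distances far larger than the cell body. Their building material, tubulin, is produced in the soma, carried along the axon and assembled in the growth cone. A controller at the soma therefore acts from far away on a process that is poorly known. In \cite{diehl}, for example, the polymerization rate of the cone is fixed by an order-of-magnitude assumption.

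Moving-boundary models of this process were studied in \cite{mclean,diehl}. Building on backstepping for ODEs actuated through diffusion \cite{krstic,tang}, Demir, Koga and Krstic \cite{dkk} designed a feedback for the soma flux. They proved local exponential stability for a partly linearized plant and left stability without linearization for future work. Later papers treat output feedback \cite{dkk-of}, input delay \cite{dkk-delay} and event-triggered control of the nonlinear model \cite{dkk-et,ddk}. The linearization in \cite[Eq.~(17)]{ddk} contains one matrix entry that is zero in \cite{dkk}. These stability results are for a fixed target length and a known model. They do not say what a model error costs as the axon gets longer.

Stabilizing several plants with one controller is a classical subject. For two plants it amounts to finding a zero-free function \cite{vv}. Interpolating the logarithm of that function is a technique of Ganesh and Pearson, extended to infinite-dimensional plants in \cite{go,wyo}. For three plants the problem concerns functions that omit two values \cite{bgmr,blondel}. Poisson integrals are the standard tool for feedback limitations \cite{fl}, and open-loop tracking through a heat equation is analyzed in \cite{bz,dl}. We use the zero-free function, the omitted values and the Poisson integral. We know of no earlier result that gives the cost of simultaneous stabilization in terms of the length of a diffusive domain.

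We prove two theorems, both for large target length $L$. Theorem 1 concerns all linear time-invariant controllers, including full-state feedback, and a prescribed decay rate below the degradation rate. Suppose that at least one of two nondegenerate cone models is slower than this rate in open loop. Then the logarithm of the least gain is $O(L)$ for one model, has order $L^2/\ln L$ for both, and has order $L^2$ once a model between them is added. The two-model constant is found exactly.

Theorem 2 shows that the backstepping law falls short of the two-model bound for all of its control parameters. When the steady concentration increases toward the cone, the stability theorem of \cite{dkk} therefore cannot be extended to the nonlinear model for long axons. If the missing entry is restored, any fixed error in the polymerization rate leaves that law asymptotically no faster than a constant input.

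Section \ref{sec:model} gives the models, and Section \ref{sec:control} defines the controllers. Section \ref{sec:proof} states and proves the theorems. Section \ref{sec:num} evaluates the relevant rates for biological constants, and Section \ref{sec:conc} concludes.

\section{Modeling of Axon Growth}\label{sec:model}

\subsection{Moving-boundary model and steady state}

Let $\mathcal L=D\partial_x^2-a\partial_x-g$. In \cite{diehl,dkk}, the tubulin concentration $c$, its value $c_{\rm c}$ in the cone and the length $l$ obey
\begin{equation}\label{nl}
\begin{aligned}
&c_t=\mathcal Lc\quad(0<x<l(t)),\qquad c_x(0,t)=-q_{\rm s}(t),\qquad c(l(t),t)=c_{\rm c}(t),\\
&\lc\dot c_{\rm c}=(a-g\lc)c_{\rm c}-Dc_x(l(t),t)-(\rg c_{\rm c}+\rt\lc)(c_{\rm c}-c_\infty),\\
&\dot l=\rg(c_{\rm c}-c_\infty).
\end{aligned}
\end{equation}
The input is $q_{\rm s}$. The constants $D,a,g,\lc,\rg,\rt,c_\infty$ are positive, and $\rt$ is the polymerization rate.

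The steady state of length $L$ is given by
\[
\mathcal L\ceq=0,\qquad \ceq(L)=c_\infty,\qquad D\ceq'(L)=(a-g\lc)c_\infty .
\]
It does not depend on $\rt$, and it increases at the cone exactly when $a>g\lc$. The numbers
\[
h=\rg\ceq'(L),\qquad \ceq''(L)=\frac{a\ceq'(L)+gc_\infty}{D},\qquad
\beta=\frac D{\lc},\qquad \tilde a=\frac{a-\rg c_\infty}{\lc}-g-\rt
\]
do not depend on $L$.

\subsection{Reference error systems}

Put $u=c-\ceq$, $z=l-L$, $X=[c_{\rm c}-c_\infty\ \ z]^\top$ and $U=-q_{\rm s}-\ceq'(0)$. We consider linear models on $(0,L)$ with a disturbance $d$ in the cone:
\begin{equation}\label{lin}
u_t=\mathcal Lu,\quad u_x(0,t)=U,\quad u(L,t)=H^\top X,\quad
\dot X=AX+B\Big(u_x(L,t)-\frac{d}{\beta\rg}\Big).
\end{equation}
Here $B=[-\beta\ \ 0]^\top$ and $H=[1\ \ {-h/\rg}]^\top$. The linearization of \eqref{nl} and the design model of \cite{dkk} have, respectively,
\[
A^{\rm lin}=\begin{bmatrix}\tilde a&-\beta\ceq''(L)\\ \rg&0\end{bmatrix},\qquad
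A^{\rm des}=\begin{bmatrix}\tilde a&0\\ \rg&0\end{bmatrix}.
\]
The extra entry comes from $c_x(l,t)=u_x(l,t)+\ceq'(L)+\ceq''(L)z+O(z^2)$.

In general, fix real matrices $A_0,A_1$ with second row $[\rg\ \ 0]$. For $\theta\in[0,1]$, \emph{model $\theta$} is \eqref{lin} with $A=A_\theta=(1-\theta)A_0+\theta A_1$. Write
\[
p_\theta(s)=\det(sI-A_\theta)=p_0(s)+\theta\delta(s),
\]
where $\delta$ is a real polynomial of degree at most one. For signals proportional to $e^{st}$, model $\theta$ reads
\begin{equation}\label{freq}
\mathcal Lu=su,\quad \rg u(L)=(s-h)z,\quad \beta\rg u_x(L)=d-p_\theta z,\quad X=[sz/\rg\ \ z]^\top .
\end{equation}
Thus $(z,d)$ determines $(u,X)$, and the dependence on $s$ is entire.

\subsection{Open-loop modes of a long axon}

Let $\C_\sigma=\{\re s>\sigma\}$ and $\js=1+|s|$. On $\C_{-g}$ define
\[
\lambda_\pm(s)=\frac{a\pm\sqrt{a^2+4D(g+s)}}{2D},\qquad
Q_\theta(s)=p_\theta(s)+\beta(s-h)\lambda_+(s).
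\]
By \eqref{io} below, the zeros of $Q_\theta$ are the limits of the open-loop modes in $\C_{-g}$ as $L\to\infty$. Since $Q_\theta\sim s^2$ at infinity, each $\C_\sigma$ with $\sigma>-g$ contains finitely many of them.

\begin{assumption}\label{ass}
The product $Q_0Q_1$ has a zero in $\C_{-g}$. If $s_*$ denotes the largest real part of such a zero, then $\delta$ does not vanish on $(-g,s_*]$.
\end{assumption}

Since $Q_1-Q_0=\delta$, the assumption excludes common zeros of $Q_0$ and $Q_1$ in $\C_{-g}$. It holds in the two cases of interest.

\begin{lemma}\label{lem:ex}
(a) For $A^{\rm lin}$, the function $Q$ has a zero in $(-g,0)$ and none in $\re s\ge0$.

(b) If $a>g\lc$, then $A_0=A^{\rm des}$ and $A_1=A^{\rm lin}$ satisfy Assumption \ref{ass} with $s_*>0$.

(c) The matrices $A^{\rm lin}$ for two different values of $\rt$ satisfy Assumption \ref{ass} with $-g<s_*<0$.
\end{lemma}

\begin{proof}
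Put $\nu=-D\lambda_-$, so that $D\lambda_+=a+\nu$ and $\nu(\nu+a)=D(s+g)$. For $A^{\rm lin}$, substitution gives
\[
\lc Q=\lc s(s+\rt)+(\nu+g\lc)\big(s+\rg c_\infty\nu/D\big).
\]
Hence $Q(0)>0$ and $Q(-g)=-g\rt<0$. If $s\ne0$ lies in the closed first quadrant, so do $\nu$, $\nu+g\lc$ and $s+\rt$. Therefore
\[
\frac{\lc Q}{s(\nu+g\lc)}=\lc\frac{s+\rt}{\nu+g\lc}+1+\frac{\rg c_\infty}{D}\,\frac\nu s
\]
has real part at least $1$. Conjugation completes (a).

In (b), $Q_0(0)=-\beta h\lambda_+(0)<0$, so $Q_0$ has a positive zero, and $\delta=\beta\rg\ceq''(L)$ is a positive constant. In (c), $\delta$ is a nonzero multiple of $s$, and (a) applies to both models.
\end{proof}

\noindent\textbf{Problem:} Given $\sigma\in(-g,s_*)$ and a set of models, find the least gain of a single controller that leaves none of them with a mode in $\C_\sigma$.

\section{Control Laws}\label{sec:control}

\subsection{Linear time-invariant controllers and their gain}

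A \emph{controller} is a relation $\mathcal K(s)(u,X)=0$, where $\mathcal K(s)$ is a continuous linear functional on $C^1[0,L]\times\C^2$ that is holomorphic in $s\in\C_\sigma$. Since $U=u_x(0)$, this covers static state feedback. After denominators are cleared, it also covers linear observers, predictors and dynamic output feedback.

By \eqref{freq}, there are holomorphic functions $\Delta_0$ and $Y$ such that, on solutions of model $\theta$,
\begin{equation}\label{char}
\mathcal K(s)(u,X)=\Delta_\theta z-Yd,\qquad \Delta_\theta=\Delta_0+\theta\delta Y .
\end{equation}
The \emph{modes} of the closed loop are the zeros of $\Delta_\theta$. If model $0$ has no mode in $\C_\sigma$, its response to $d$ is $z=Td$, $U=Vd$, with $T=Y/\Delta_0$ and $V$ holomorphic. For a fixed $N\ge0$, the \emph{gain} is
\begin{equation}\label{gain}
\sup_{s\in\C_\sigma}\ \js^{-N}\big(|T(s)|+|V(s)|\big).
\end{equation}
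For $N=0$ this is an $H^\infty$ norm. Larger $N$ makes the lower bounds stronger. For $0\in\mathcal P\subset[0,1]$, let $M_L(\mathcal P)$ be the infimum of \eqref{gain} over the controllers that leave no model $\theta\in\mathcal P$ with a mode in $\C_\sigma$.

\subsection{Backstepping law}

Given $K\in\R^2$, let the row vector $\phi$ solve
\begin{equation}\label{ker}
\begin{aligned}
&D\phi''=\phi'(aI-BH^\top)+\phi\big(gI+A_0+\tfrac aDBH^\top\big),\\
&\phi(0)=H^\top,\qquad \phi'(0)=K^\top-\tfrac1DH^\top BH^\top .
\end{aligned}
\end{equation}
The transformation of \cite{dkk} is
\[
w(x)=u(x)+\frac1D\int_x^{l}\phi(x-y)Bu(y)\,dy-\phi(x-l)X .
\]
The controller imposes $w_x(0)-\gamma w(0)=0$. With $P(y)=\phi'(-y)-\gamma\phi(-y)$, this is
\begin{equation}\label{law}
U=\Big(\gamma-\frac\beta D\Big)u(0)-\frac1D\int_0^{l}P(y)Bu(y)\,dy+P(l)X .
\end{equation}
Here $l=l(t)$ for \eqref{nl} and $l=L$ for \eqref{lin}.

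For a solution of \eqref{freq} with $\theta=0$ and $d=0$, we have
\begin{equation}\label{target}
\mathcal Lw=sw,\qquad w(L)=0,\qquad \beta\rg w_x(L)=-p_Kz,\qquad p_K=\det(sI-A_0-BK^\top).
\end{equation}
Indeed, $\mathcal L-s$ maps the integral term of $w$ to $(\frac aD\phi-\phi')Bu(L)-\phi Bu_x(L)$, with $\phi$ evaluated at $x-L$. By \eqref{ker} this equals $(\mathcal L-s)\phi(x-L)X$. The initial values in \eqref{ker} give $w(L)=0$ and $w_x(L)=u_x(L)-K^\top X$.

The coefficient of $\phi'$ is printed as $aI+BH^\top$ in \cite{dkk}. We use the sign that makes \eqref{target} hold, as does \cite[Eq.~(37)]{ddk}.

\section{Main Results and Their Proofs}\label{sec:proof}

Below, $C$ denotes positive constants that may change from line to line and do not depend on $L$ or on the controller. We write $f\asymp f'$ if $f/f'$ lies between two such constants. The length $L$ is always sufficiently large.

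\begin{theorem}\label{th1}
Let Assumption \ref{ass} hold, and fix $\sigma\in(-g,s_*)$ and $N\ge0$. As $L\to\infty$:
\begin{enumerate}
\item[(i)] $\ln M_L(\{0\})\le CL$, and $\ln M_L(\{0\})\asymp L$ if $Q_0$ has a zero in $\C_\sigma$.
\item[(ii)] $\displaystyle \ln M_L(\{0,1\})=(1+o(1))\,\frac{(s_*-\sigma)L^2}{2\pi D\ln L}$.
\item[(iii)] $\ln M_L(\mathcal P)\asymp L^2$ for every fixed $\mathcal P\subset[0,1]$ that contains $0$, $1$ and a third point.
\end{enumerate}
The upper bounds are achieved by real, strictly proper transfer functions from $z$ to $U$. For these controllers the bounds hold, with $N=0$ and for every model in the set, for all closed-loop transfer functions from $d$, actuator noise and sensor noise to $(z,U)$.
\end{theorem}

For the nonlinear plant let $Z=\|u\|^2+\|u_x\|^2+|X|^2$, with norms in $L^2(0,l(t))$. We say that a closed loop \emph{has local rate} $\kappa\ge0$ if there are $c_0,\bar M>0$ with the following property. Every smooth initial state that satisfies the boundary conditions and $Z(0)<\bar M$ has a continuous solution, classical for $t>0$, with
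\begin{equation}\label{est}
Z(t)\le c_0Z(0)e^{-\kappa t},\qquad t\ge0 .
\end{equation}
This is the estimate proved in \cite{dkk}, with some $\kappa>0$, for the partly linearized plant.

\begin{theorem}\label{th2}
Let Assumption \ref{ass} hold and let $0<\varepsilon<s_*+g$. There is $L_*$ such that the following holds for every $L\ge L_*$, every $\gamma\ge0$, and every $K$ for which the eigenvalues of $A_0+BK^\top$ have real part at most $s_*-2\varepsilon$.
\begin{enumerate}
\item[(a)] Model $1$ under the law \eqref{law} has a mode with $\re s>s_*-\varepsilon$.
\item[(b)] If $A_1=A^{\rm lin}$, then the nonlinear plant \eqref{nl} under \eqref{law} has no local rate $\kappa\ge\max\{0,2(\varepsilon-s_*)\}$.
\end{enumerate}
\end{theorem}

Lemma \ref{lem:ex}(b) and the choice $\varepsilon=s_*/2$ give the following.

\begin{corollary}
Let $a>g\lc$ and $A_0=A^{\rm des}$. There is $L_*$ such that for all $L\ge L_*$, all $\gamma\ge0$ and all $K$ with $A^{\rm des}+BK^\top$ Hurwitz, the closed loop \eqref{nl}, \eqref{law} has an unstable linearization and has no local rate, not even $\kappa=0$.
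\end{corollary}

The feedback itself creates this instability. By Lemma \ref{lem:ex}(a), the linearization under constant input has no mode in $\re s\ge0$ for large $L$.

Theorem \ref{th2} also applies when the law is built on $A^{\rm lin}$ with any fixed wrong value of $\rt$, by Lemma \ref{lem:ex}(c). A design that aims at a faster rate than both open loops then leaves a mode with real part at least $s_*-o(1)$. A constant input already puts all modes in $\re s\le s_*+o(1)$.

\subsection{Basic idea of the proofs}

If a controller works for models $0$ and $1$, then $S=\Delta_1/\Delta_0=1+\delta T$ has no zeros or poles in $\C_\sigma$. At high frequencies the input barely reaches the cone, so $S$ is very close to the open-loop ratio $R=Q_1/Q_0$. The impulse responses of $S^{1/L^2}$ and $R^{1/L^2}$ then nearly agree up to a time set by the gain. The first function is essentially bounded in $\C_\sigma$. The second has a branch point of strength about $L^{-2}$ on $\re s=s_*$, which becomes visible at time $2\ln L/(s_*-\sigma)$. Comparing the two times gives the lower bound in (ii). For the upper bound, we replace each zero factor of $Q_0$ and $Q_1$ by a zero-free function that imitates it at high frequencies.

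\subsection{Useful inequalities}

Fix $-g<\sigma_2<\sigma_1<\sigma_0<\sigma$ such that $Q_0Q_1$ has no zero on $\re s=\sigma_1$. On $\C_{\sigma_2}$,
\begin{equation}\label{lam}
\re\lambda_+\asymp-\re\lambda_-\asymp|\lambda_\pm|\asymp|\lambda_+-\lambda_-|\asymp\js^{1/2}.
\end{equation}
Every solution of $\mathcal Lu=su$ satisfies $(u_x-\lambda_\pm u)(L)=e^{\lambda_\mp L}(U-\lambda_\pm u(0))$. Inserting \eqref{freq} and eliminating $u(0)$ gives
\begin{equation}\label{io}
U=n\,(d-Q^L_\theta z),\qquad Q_\theta^L=Q_\theta+\rho,\qquad\text{and hence}\qquad V=n\,(1-Q_0^LT).
\end{equation}
Here, with $E=e^{(\lambda_--\lambda_+)L}$,
\[
n=\frac{e^{-\lambda_-L}(\lambda_+E-\lambda_-)}{\beta\rg(\lambda_+-\lambda_-)},\qquad
\rho=-\frac{\beta(s-h)(\lambda_+-\lambda_-)\lambda_+E}{\lambda_+E-\lambda_-}.
\]
By \eqref{lam}, uniformly on $\C_{\sigma_2}$,
\begin{equation}\label{nrho}
|n|\asymp e^{-L\re\lambda_-},\qquad |n\rho|\le C,\qquad E,\ \rho,\ 1/n\to0 .
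\end{equation}
Put $b_\pm=(L\pm1)/\sqrt{2D}$. We have $\re\sqrt\zeta\ge\sqrt{|\zeta|/2}$ for $\re\zeta\ge0$, and $\lambda_-+\sqrt{(s-\sigma_2)/D}$ is bounded. So for each fixed $k$,
\begin{align}
\js^k/|n|&\le\exp\big(CL-b_-\sqrt{|s|}\big)&&(\re s\ge0,\ s\in\C_{\sigma_2}),\label{nlow}\\
\js^k|n|&\le\exp\big(CL+b_+\sqrt2\,\re\sqrt{s-\sigma_2}\big)&&(s\in\C_{\sigma_2}).\label{nup}
\end{align}

For $i=0,1$, let $\mathcal Z_i$ list the zeros of $Q_i^L$ in $\C_{\sigma_1}$ with multiplicity. By Rouch\'e's theorem they converge to those of $Q_i$. Consequently
\begin{equation}\label{Qt}
\tilde Q_i=Q_i^L\prod_{\zeta\in\mathcal Z_i}\frac{s-\sigma_1}{s-\zeta}
\qquad\text{satisfies}\qquad|\tilde Q_i|\asymp\js^2\ \text{ on }\C_{\sigma_0}.
\end{equation}

We also need an elementary Poisson integral. For $b,\mu>0$ set
\begin{equation}\label{W}
W(\omega)=\max\{b\sqrt{|\omega|}-\mu,0\},\qquad \omega_1=\frac{\mu^2}{b^2},\qquad \tau=\frac{2b^2}{\pi\mu},
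\end{equation}
and let $\tilde W(x+iy)=\frac1\pi\int_\R\frac{xW(\omega)}{x^2+(y-\omega)^2}\,d\omega$ for $x>0$.

\begin{lemma}\label{lem:P}
For $x>0$,
\[
\tilde W(x+iy)\ge\frac{\tau x}{1+x^2/\omega_1^2},\qquad
\tilde W(x+iy)\ge b\sqrt2\,\re\sqrt{x+iy}-\mu .
\]
As $\omega_1\to\infty$, we have $\tilde W(x+iy)=(1+o(1))\tau x$ uniformly on bounded sets.
\end{lemma}

\begin{proof}
The function $W$ vanishes on $[-\omega_1,\omega_1]$, and direct integration gives $\frac1\pi\int W\omega^{-2}d\omega=\tau$. This proves the last claim, and also the first for $y=0$. Since $W$ is a positive mixture of indicators of the sets $\{|\omega|>r\}$, the value $\tilde W(x+iy)$ is smallest at $y=0$. The second claim holds because the Poisson integral of $\sqrt{|\omega|}$ is $\sqrt2\,\re\sqrt{x+iy}$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{th1}}

If $Q_0$ has a zero in $\C_\sigma$, then $Q_0^L$ has a zero $\zeta$ near it. There $|V(\zeta)|=|n(\zeta)|\ge e^{L/C}$, which is the lower bound in (i).

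For the other two bounds, consider a controller with gain at most $M$, where $M\ge1$, that leaves models $0$ and $1$ without modes in $\C_\sigma$. Then $S=1+\delta T$ is zero-free and $|S|\le CM\js^{N+1}$. By Assumption \ref{ass}, $R=Q_1/Q_0$ has a zero or a pole at some $s_1$ with $\re s_1=s_*$. Let $k\ne0$ be its order.

Fix $x_0>\max\{s_*,0\}$ such that $|R-1|\le1/4$ on $\re s\ge x_0$. In \eqref{W} take $b=b_-$ and $\mu=\ln M+L^{3/2}$, so that $\omega_1\to\infty$. By \eqref{io},
\[
S-R=-\frac{\delta}{Q_0}(1-Q_0T)=-(R-1)\,\frac{V+n\rho T}{n}.
\]
Hence \eqref{nrho} and \eqref{nlow} give
\begin{equation}\label{close}
|S-R|\le\tfrac14\exp\big(\mu-b\sqrt{|s|}\big),\qquad\re s\ge x_0 .
\end{equation}
In particular $|S-1|\le1/2$ on the connected set $\Omega=\{\re s\ge x_0,\ |s|\ge\omega_1\}$.

\begin{lemma}\label{lem:prop}
Let $f$ be holomorphic on $\re s\ge x_0$, with $|f|\le C$ there and $|f|\le C|S-R|$ on $\Omega$. Then for each fixed $x>0$,
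\[
|f(s)|\le Ce^{-(1-o(1))\tau x}\qquad\text{on }\re s=x_0+x .
\]
\end{lemma}

\begin{proof}
By \eqref{close}, $|f(x_0+i\omega)|\le Ce^{-W(\omega)}$. For a bounded holomorphic function on a half-plane, $\ln|f|$ is at most the Poisson integral of its boundary values \cite[Ch.~II]{garnett}. Now apply Lemma \ref{lem:P}.
\end{proof}

\begin{lemma}
The lower bound in (ii) holds.
\end{lemma}

\begin{proof}
Put $\Gamma=s_*-\sigma$. If the bound fails, there are $\eta\in(0,1/2)$ and a sequence $L\to\infty$ along which we may take
\[
\ln M=(1-2\eta)\frac{\Gamma L^2}{2\pi D\ln L}.
\]
Define $t$ by $L^2=e^{(1-\eta)\Gamma t}$. Since $\tau=(L-1)^2/(\pi D\mu)$,
\begin{equation}\label{ratio}
\tau/t\to(1-\eta)/(1-2\eta)>1 .
\end{equation}

\emph{Step 1: two bounded functions.} Choose the branch of $\log S$ on $\C_\sigma$ that is principal on $\Omega$. Choose the branch of $\log R$ on $\C_{s_*}$ that vanishes at infinity. The latter is bounded on every smaller half-plane. Set
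\[
\chi=(s-\sigma+1)^{-(N+1)/L^2},\qquad \Theta=\chi\,e^{L^{-2}\log S},\qquad \Theta_0=\chi\,e^{L^{-2}\log R}.
\]
On $\C_\sigma$ we have $|\chi|\le1$ and $|\Theta|\le(CM)^{1/L^2}\le C$. Lemma \ref{lem:prop} applies to $\Theta-\Theta_0$.

\emph{Step 2: a smoothed impulse response.} Fix a rational function $G=O(|s|^{-2})$ whose only pole is $\sigma-1$, with $G(s_1)=1$, and which vanishes at every other zero of $Q_0Q_1$ in $\re s\ge\sigma$. For $f$ bounded and holomorphic on a right half-plane inside $\C_\sigma$, define
\[
\mathcal I[f]=\frac1{2\pi i}\int_{\re s=x}f(s)\,\frac{d}{ds}\big(G(s)e^{st}\big)\,ds .
\]
The value does not depend on the line chosen in that half-plane, and the derivative is bounded by $Ct\js^{-2}e^{xt}$. Letting $x\downarrow\sigma$ shows that $\mathcal I[\Theta]$ and $\mathcal I[\chi]$ are $O(te^{\sigma t})$. On the line $\re s=x_0+x$, Lemma \ref{lem:prop} gives
\[
|\mathcal I[\Theta-\Theta_0]|\le Ct\exp\big((x_0+x)t-(1-o(1))\tau x\big).
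\]
By \eqref{ratio}, this is also $O(te^{\sigma t})$ when $x$ is a large enough constant. Thus $\mathcal I[\Theta_0-\chi]=O(te^{\sigma t})$.

On the line $\re s=s_*+\Gamma/2$,
\[
\Theta_0-\chi=L^{-2}\log R+O\big(L^{-4}\ln(2+|s|)\big).
\]
It follows that
\begin{equation}\label{small}
|\mathcal I[\log R]|\le Ct\big(L^2e^{\sigma t}+L^{-2}e^{(s_*+\Gamma/2)t}\big)
=Cte^{s_*t}\big(e^{-\eta\Gamma t}+e^{-(1/2-\eta)\Gamma t}\big)=o(e^{s_*t}).
\end{equation}

\emph{Step 3: the residue at $s_1$.} The only pole of $GR'/R$ in $\re s\ge\sigma$ is $s_1$, with residue $k$. Integrating by parts and moving the line to $\re s=\sigma$ gives
\[
\mathcal I[\log R]=-\frac1{2\pi i}\int \frac{R'}{R}\,Ge^{st}\,ds=-ke^{s_1t}+O(e^{\sigma t}).
\]
This contradicts \eqref{small}.
\end{proof}

\begin{lemma}
The lower bound in (iii) holds.
\end{lemma}

\begin{proof}
Let $\theta\in\mathcal P\cap(0,1)$. Since $\Delta_\theta/\Delta_0=1+\theta(S-1)$, the function $S$ omits both $0$ and $1-1/\theta<0$. Let $\Pi$ be a universal covering map from the unit disc onto the plane without these two points. Let $\varpi$ be a branch of its inverse on $|w-1|<1$. Lift $S$ to a map $\Theta$ from $\C_\sigma$ into the unit disc, with $\Theta=\varpi\circ S$ on $\Omega$. Lemma \ref{lem:prop} applies to $\Theta-\varpi\circ R$.

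Suppose that $\ln M=o(L^2)$ along a sequence. Then $\tau\to\infty$, so $\Theta\to\varpi\circ R$ on $\C_{x_0}$. By Vitali's theorem, $\Theta$ converges on all of $\C_\sigma$ to a holomorphic function $\Theta_\infty$. By the maximum principle $|\Theta_\infty|<1$. So $\Pi\circ\Theta_\infty$ is a zero-free holomorphic continuation of $R$ to $\C_\sigma$, which is impossible at $s_1$.
\end{proof}

\subsection{Controllers that attain the bounds}

\begin{lemma}\label{lem:real}
Let $T$ be holomorphic on $\C_\sigma$ and real on the real axis. Put $V=n(1-Q_0^LT)$ and $S_\theta=1+\theta\delta T$. Suppose that $|T|+\js^3|V|\le M_1$, and that $|S_\theta|^{-1}\le M_2$ for $\theta\in\mathcal P$. Then $U=(V/T)z$ is a strictly proper controller that leaves no model in $\mathcal P$ with a mode in $\C_\sigma$. The transfer functions listed in Theorem \ref{th1} are bounded by $CM_1M_2$.
\end{lemma}

\begin{proof}
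At infinity $Q_0^LT=1-V/n\to1$, so $V/T=O(1/|s|)$. For $\mathcal K=Vz-TU$, \eqref{io} gives $\Delta_\theta=nS_\theta$ and $Y=nT$. If the plant receives $U+d_{\rm a}$ and the controller reads $z+d_{\rm s}$, then
\[
S_\theta z=T\,(d-d_{\rm a}/n)-Vd_{\rm s}/n,\qquad
S_\theta U=V\,(d-d_{\rm a}/n+Q_\theta^Ld_{\rm s}).
\]
The bounds follow from $|1/n|\le C$ and $|Q_\theta^L|\le C\js^2$.
\end{proof}

Now take $b=b_+$ in \eqref{W}. Let $F_\mu$ be the holomorphic function on $\C_{\sigma_2}$ that is positive on the real axis and satisfies $\ln|F_\mu(s)|=-\tilde W(s-\sigma_2)$. By Lemma \ref{lem:P} and \eqref{nup},
\begin{equation}\label{F}
0<|F_\mu|\le1,\qquad \js^5|nF_\mu|\le e^{\mu+CL}.
\end{equation}

\begin{lemma}
The upper bounds in (i) and (iii) hold.
\end{lemma}

\begin{proof}
Let $F$ be holomorphic on $\C_{\sigma_2}$ and real on the real axis, with $0<|F|\le1$. Set
\[
T=\frac{1-F}{Q_0^L}\prod_{\zeta\in\mathcal Z_0}\Big(1-\frac{F}{F(\zeta)}\Big),\qquad
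\Lambda=\prod_{\zeta\in\mathcal Z_0}|F(\zeta)|^{-1}.
\]
Cauchy's estimate gives $|F'|\le C$ on $\C_{\sigma_1}$, so $|F(s)-F(\zeta)|\,|s-\sigma_1|\le C|s-\zeta|$ there. Using \eqref{Qt} for $T$, and expanding the product for $V$, we obtain on $\C_\sigma$
\begin{equation}\label{TV}
|T|\le C\Lambda|1-F|\js^{-2},\qquad |V|\le C\Lambda|nF| .
\end{equation}

For (i), take $F=1/(n(s+g)^3)$. Then $\Lambda\le e^{CL}$, and Lemma \ref{lem:real} applies with $M_1=e^{CL}$ and $M_2=1$.

For (iii), fix $\tau\in(0,1]$ and take $F=F_\mu$ with $\mu=2b_+^2/(\pi\tau)$. By Lemma \ref{lem:P}, $F\to e^{-\tau(s-\sigma_2)}$ locally uniformly. Hence \eqref{TV} gives
\[
\limsup_{L\to\infty}\ \sup_{\C_\sigma}|\delta T|\le C\sup_{\C_\sigma}\frac{|1-e^{-\tau(s-\sigma_2)}|}{\js}\le C\tau,
\]
with $C$ independent of $\tau$. Choose $\tau$ so small that $|\delta T|\le1/2$ for large $L$. By \eqref{F} and \eqref{TV}, Lemma \ref{lem:real} applies to $\mathcal P=[0,1]$ with $M_1=e^{CL^2}$ and $M_2=2$.
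\end{proof}

\begin{lemma}
The upper bound in (ii) holds.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and put
\[
\mu=(1+\eta)\frac{(s_*-\sigma_2)L^2}{2\pi D\ln L},\qquad \Phi=\delta F_\mu .
\]
Then $\omega_1\to\infty$ and $\tau\sim2\ln L/((1+\eta)(s_*-\sigma_2))$. Join $\sigma_1$ to each $\zeta\in\mathcal Z_0\cup\mathcal Z_1$ by a straight segment. On these segments $\re w\le s_*+o(1)$. Also $|\delta(w)|\ge1/C$, because a zero of $\delta$ is real and lies outside $(-g,s_*]$. By Lemma \ref{lem:P}, on the segments,
\begin{equation}\label{Lam}
1/|\Phi(w)|\le\Lambda,\qquad\text{where }\Lambda=L^{2/(1+\eta)+o(1)}=o(\mu).
\end{equation}

Integrating along the segments, define on $\C_{\sigma_0}$
\[
f_\zeta(s)=\int_{\sigma_1}^{\zeta}\frac{\Phi(s)-\Phi(w)}{(s-w)\Phi(w)}\,dw,\qquad
S=\frac{\tilde Q_1}{\tilde Q_0}\exp\Big(\sum_{\zeta\in\mathcal Z_1}f_\zeta-\sum_{\zeta\in\mathcal Z_0}f_\zeta\Big).
\]
The functions $f_\zeta$ are holomorphic. We have $|\Phi(s)-\Phi(w)|\le C|s-w|$, by Cauchy's estimate when $|s-w|\le1$ and by $|\Phi(s)|\le C\js$ otherwise. Thus $|f_\zeta|\le C\Lambda$, and \eqref{Qt} gives
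\begin{equation}\label{Sb}
e^{-C\Lambda}\le|S|\le e^{C\Lambda}.
\end{equation}
The lists $\mathcal Z_i$ are invariant under conjugation, so $S$ is real on the real axis.

Off the segments we may split the integrand, which gives
\[
e^{f_\zeta(s)}=\frac{s-\zeta}{s-\sigma_1}\exp\Big(\Phi(s)\int_{\sigma_1}^\zeta\frac{dw}{(s-w)\Phi(w)}\Big).
\]
Therefore $S=(Q_1^L/Q_0^L)\,e^{\Phi J}$ there, where $J$ is a signed sum of the last integrals. Outside a fixed disc, $|J|\le C\Lambda/|s|$ and so $|\Phi J|\le C\Lambda$.

A zero of $\delta$ in $\C_{\sigma_0}$ lies off the segments, so $S=1$ at that point. Hence $T=(S-1)/\delta$ is holomorphic. By \eqref{Sb} and the maximum principle near that point, $|T|\le e^{C\Lambda}$ on $\C_\sigma$. Inside the fixed disc this gives $|V|\le e^{CL+C\Lambda}$. Outside it,
\[
V=nQ_1^L\,\frac{1-e^{\Phi J}}{\delta},\qquad\text{so}\qquad
\js^3|V|\le C\js^5|nF_\mu|\,|J|\,e^{C\Lambda}\le e^{\mu+CL+C\Lambda}
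\]
by \eqref{F}. By \eqref{Lam}, Lemma \ref{lem:real} applies to $\mathcal P=\{0,1\}$ with $\ln(M_1M_2)\le(1+o(1))\mu$. Finally, $\eta$ and $\sigma-\sigma_2$ can be taken arbitrarily small.
\end{proof}

This completes the proof of Theorem \ref{th1}.

\subsection{Proof of Theorem \ref{th2}}

Put $\sigma=s_*-\varepsilon$, and choose $\sigma_2>\sigma-\varepsilon/2$ in the inequalities above.

\begin{lemma}\label{lem:bs}
Under the law \eqref{law}, model $0$ has no mode in $\C_\sigma$, and the gain with $N=4$ is at most $e^{CL}$. Both $C$ and the required size of $L$ are independent of the pair $(K,\gamma)$ allowed in Theorem \ref{th2}.
\end{lemma}

\begin{proof}
Take $\mathcal K=w_x(0)-\gamma w(0)$ and $s\in\C_{\sigma_2}$. Solving \eqref{target} gives
\[
\Delta_0=-p_K\,e^{-\lambda_-L}\,\frac{(\gamma-\lambda_-)-(\gamma-\lambda_+)E}{\beta\rg(\lambda_+-\lambda_-)} .
\]
By \eqref{lam}, $|\gamma-\lambda_-|\asymp\gamma+\js^{1/2}$ and $|\gamma-\lambda_+|\le C|\gamma-\lambda_-|$. Each root $\alpha$ of $p_K$ satisfies $|s-\alpha|\ge\varepsilon/2$, and hence $1+|\alpha|\le C\js|s-\alpha|$. Since $K$ is an affine function of the coefficients of $p_K$, it follows that $1+|K|\le C\js^2|p_K(s)|$. Thus
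\begin{equation}\label{Dlow}
|\Delta_0|\ge C^{-1}(1+\gamma)(1+|K|)\,|n|\,\js^{-5/2}>0 .
\end{equation}

Next consider the solution of \eqref{freq} with $\theta=0$, $z=1$ and $d=Q_0$. It is $u=(s-h)e^{\lambda_+(x-L)}/\rg$, whose $C^1$ norm is at most $C\js^{3/2}$. By \eqref{char}, the value of $\mathcal K$ on it is $\Delta_0(1-Q_0T)$. In \eqref{ker}, $K$ enters only through the initial data, so $|\phi|+|\phi'|\le(1+|K|)e^{CL}$ on $[-L,0]$. Hence
\[
|\Delta_0(1-Q_0T)|\le(1+\gamma)(1+|K|)\,e^{CL}\js^{3/2}.
\]
Dividing by \eqref{Dlow} gives $|n(1-Q_0T)|\le e^{CL}\js^4$. By the maximum principle near the zeros of $Q_0$, we get $|T|\le e^{CL}\js^4$ on $\C_\sigma$. The same bound holds for $V=n(1-Q_0T)-n\rho T$, by \eqref{nrho}.
\end{proof}

By Theorem \ref{th1}(ii), $e^{CL}<M_L(\{0,1\})$ for large $L$. So model $1$ must have a mode in $\C_\sigma$, which proves (a). Part (b) follows from (a) and the next lemma, in which $L$, $K$ and $\gamma$ are fixed and constants may depend on them.

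\begin{lemma}
Let $\kappa\ge0$. If the model with $A=A^{\rm lin}$ under \eqref{law} has a mode $s$ with $\re s>-\kappa/2$, then \eqref{nl} under \eqref{law} does not have local rate $\kappa$.
\end{lemma}

\begin{proof}
Let $\Psi$ solve, on $[0,\infty)$,
\[
D\Psi''+a\Psi'-(g+s)\Psi=-PB,\qquad\Psi(0)=1,\qquad D\Psi'(0)=D\gamma-\beta-a .
\]
Along a solution of the nonlinear closed loop, integration by parts and \eqref{law} give
\[
\Big(\frac{d}{dt}-s\Big)\int_0^{l}\Psi u\,dx=D\Psi(l)u_x(l)-\big(D\Psi'(l)+(a-\dot l)\Psi(l)\big)u(l)-DP(l)X .
\]
By \eqref{nl}, the quantities $l$, $\dot l$, $u(l)$ and $\lc\dot c_{\rm c}+Du_x(l)$ are smooth functions of $X$. Therefore
\[
\xi_0=\int_0^l\Psi u\,dx+\lc\Psi(l)(c_{\rm c}-c_\infty)
\]
satisfies $\dot\xi_0=s\xi_0+f(X)$, with $f$ smooth and $f(0)=0$. Write the linear part of $f$ as $f_1\dot z+f_2z$ and put $\xi=\xi_0-f_1z$. Then
\[
\dot\xi=s\xi+(f_2+sf_1)z+O(|X|^2).
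\]
For the linearized closed loop, the same calculation gives this identity without the remainder. The mode is a solution proportional to $e^{st}$ with $z\ne0$, so $f_2+sf_1=0$. Thus $\dot\xi=s\xi+O(Z)$ and $\xi=O(Z^{1/2})$ while $Z$ is small.

Suppose that \eqref{est} holds. Then $e^{-st}\xi(t)\to0$, and since $\re s+\kappa>0$,
\begin{equation}\label{xi}
|\xi(0)|\le C\int_0^\infty e^{-t\re s}Z(t)\,dt\le CZ(0).
\end{equation}
Consider the real smooth functions on $[0,L]$ that vanish near $L$ and satisfy \eqref{law} with $X=0$. They are dense in $L^2$, because the slope at $0$ can be adjusted by a perturbation of arbitrarily small $L^2$ norm. So one of them, $u_0$, has $\int_0^L\Psi u_0\,dx\ne0$. For the initial state $(u,X)=(\alpha u_0,0)$, the left side of \eqref{xi} has order $|\alpha|$ and the right side has order $\alpha^2$. This is a contradiction as $\alpha\to0$.
\end{proof}

\section{Numerical Values}\label{sec:num}

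The nominal constants of \cite[Table 1]{diehl}, in SI units, are listed in Table \ref{tab}. They satisfy $a>g\lc$, and the natural unit of length is $D/a=1$ mm.

\begin{table}[h]
\centering
\caption{Biological constants}\label{tab}
\begin{tabular}{ccccccc}
\hline
$D$&$a$&$g$&$\lc$&$\rg$&$\rt$&$c_\infty$\\
\hline
$10^{-11}$&$10^{-8}$&$5\times10^{-7}$&$4\times10^{-6}$&$1.783\times10^{-5}$&$0.053$&$0.0119$\\
\hline
\end{tabular}
\end{table}

For $A^{\rm des}$, the function $Q$ has a real zero near $7.5\times10^{-6}\,{\rm s}^{-1}$. The design model thus has an instability, with a time constant of about $1.5$ days, that the true linearization lacks. For $A^{\rm lin}$, there is a real zero near $-2.1\times10^{-8}\,{\rm s}^{-1}$, a relaxation time of about $550$ days. Since $1/g$ is about $23$ days, Theorem \ref{th1} with two values of $\rt$ covers attempts to shorten this relaxation by factors of up to about $23$.

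These values are only illustrative and are not used in the proofs. The theorems are asymptotic, and $L_*$ has not been computed. In particular they say nothing about the $12\,\mu$m axon simulated in \cite{dkk}.

\section{Conclusion}\label{sec:conc}

Under Assumption \ref{ass}, and for $-g<\sigma<s_*$, the logarithm of the least gain of a linear time-invariant controller for a long axon is $O(L)$ for one cone model. It has order $L^2/\ln L$, with an explicit constant, for two models, and order $L^2$ when intermediate models are included. The backstepping law has gain $e^{O(L)}$ uniformly in its control parameters. For $a>g\lc$ and large $L$, the law of \cite{dkk} therefore does not exponentially stabilize the nonlinear model. This does not contradict the theorem of \cite{dkk}, which concerns the design model. Time-varying and adaptive controllers are not covered by the lower bounds, and their cost is not determined here.

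\begin{thebibliography}{99}
\bibitem{dkk} C. Demir, S. Koga, and M. Krstic, ``Neuron growth control by PDE backstepping: Axon length regulation by tubulin flux actuation in soma,'' arXiv:2109.14095, 2021.
\bibitem{diehl} S. Diehl, E. Henningsson, A. Heyden, and S. Perna, ``A one-dimensional moving-boundary model for tubulin-driven axonal growth,'' \emph{J. Theor. Biol.}, vol.~358, 2014.
\bibitem{mclean} D. R. McLean and B. P. Graham, ``Stability in a mathematical model of neurite elongation,'' \emph{Math. Med. Biol.}, vol.~23, 2006.
\bibitem{krstic} M. Krstic, ``Compensating actuator and sensor dynamics governed by diffusion PDEs,'' \emph{Syst. Control Lett.}, vol.~58, 2009.
\bibitem{tang} S. Tang and C. Xie, ``State and output feedback boundary control for a coupled PDE-ODE system,'' \emph{Syst. Control Lett.}, vol.~60, 2011.
\bibitem{dkk-of} C. Demir, S. Koga, and M. Krstic, ``Neuron growth output-feedback control by PDE backstepping,'' arXiv:2203.16733.
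\bibitem{dkk-delay} C. Demir, S. Koga, and M. Krstic, ``Input delay compensation for neuron growth by PDE backstepping,'' arXiv:2209.05641.
\bibitem{dkk-et} C. Demir, S. Koga, and M. Krstic, ``Event-triggered control of neuron growth with actuation at soma,'' arXiv:2310.00131.
\bibitem{ddk} C. Demir, M. Diagne, and M. Krstic, ``Periodic event-triggered boundary control of neuron growth with actuation at soma,'' arXiv:2404.19206.
\bibitem{vv} M. Vidyasagar and N. Viswanadham, ``Algebraic design techniques for reliable stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~27, 1982.
\bibitem{go} S. Gumussoy and H. \"Ozbay, ``Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems,'' arXiv:2003.01631.
\bibitem{wyo} M. Wakaiki, Y. Yamamoto, and H. \"Ozbay, ``Stable controllers for robust stabilization of systems with infinitely many unstable poles,'' \emph{Syst. Control Lett.}, vol.~62, 2013.
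\bibitem{bgmr} V. Blondel, M. Gevers, R. Mortini, and R. Rupp, ``Simultaneous stabilization of three or more plants: Conditions on the positive real axis do not suffice,'' \emph{SIAM J. Control Optim.}, vol.~32, 1994.
\bibitem{blondel} V. Blondel, \emph{Simultaneous Stabilization of Linear Systems}. Springer, 1994.
\bibitem{fl} J. S. Freudenberg and D. P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.
\bibitem{bz} J. A. B\'arcena-Petisco and E. Zuazua, ``Tracking controllability for the heat equation,'' arXiv:2310.00314.
\bibitem{dl} L. Davron and P. Lissy, ``Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2,'' arXiv:2511.07326.
\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
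\end{thebibliography}

\end{document}
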